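\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Ass}{Assumption}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\UU}{\mathcal U}
\newcommand{\wu}{\widetilde u}
\newcommand{\wm}{\widetilde m}
\newcommand{\wT}{\widetilde T}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \emph{#2}}
\allowdisplaybreaks

\begin{document}
\title[Second-Order Conditions for the LLB Equation]
{An Example Separating Necessary and Sufficient Second-Order Conditions in Time Optimal Control of the Landau-Lifshitz-Bloch Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

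\begin{abstract}
Patnaik and Sakthivel proved a second-order sufficient condition for time optimal control of the Landau-Lifshitz-Bloch equation, with controls in $\UU=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. We show how this condition falls short of characterizing optimality under finitely many pointwise affine constraints. Let $P$ be any three-dimensional convex polytope other than a prism over a polygon with at most three edge directions. Tetrahedra and octahedra are allowed, and boxes are not. In space dimensions one to three, we construct data, a stationary control, and two admissible sets of the form $\{u: u-b\in\lambda P\}$, with small $\lambda$ and specially chosen bounded bias fields $b$. The two sets have the same active constraints and the same tangent cone at this control. On the first set the control is the unique global minimizer, with quadratic growth, although the second variation is negative in a critical direction. On the second it is not a local minimizer, although the second variation is coercive on the feasible critical directions. For the same polytopes, we prove that $\{u\in\UU:u\in P\}$ is not polyhedric and that the metric projection onto it is not directionally differentiable.
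\end{abstract}
\subjclass[2020]{49K20, 49K27, 49J52, 35Q60, 46E35}
\keywords{Landau-Lifshitz-Bloch equation, Time optimal control, Second-order optimality condition, Polyhedricity, Metric projection}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Bloch (LLB) equation \cite{Ga} describes a ferromagnet so hot that the length of its magnetization relaxes together with its direction. It is a standard model for heat-assisted recording, where a bit should be switched as quickly as the available field permits. Let $\Omega\subset\R^n$, $n=1,2,3$, be a smooth bounded domain, and put $\Omega_T=\Omega\times(0,T)$. Above the Curie temperature, with the physical constants set to one, the magnetization $m$ and the applied field $u$ satisfy
\begin{equation}\label{LLB}
\begin{cases}
m_t-\Delta m=m\times\Delta m+m\times u-(1+|m|^2)m+u&\text{in }\Omega_T,\\
\partial m/\partial\mathbf n=0&\text{on }\partial\Omega\times(0,T),\\
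m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}

\noindent\textbf{Time Optimal Control Problem.} Given a target $m_\Omega$ and a tolerance $\delta>0$, Patnaik and Sakthivel \cite{PS} minimize
\begin{equation}\label{cost}
\mathcal J(u)=\tfrac12T^*(u)^2+\tfrac12\|u\|_{\UU}^2,\qquad
T^*(u)=\inf\{t\in[0,T]:\|m(t)-m_\Omega\|_{L^2(\Omega)}\le\delta\},
\end{equation}
over a closed convex subset $\UU_{ad}$ of
\[
\UU=\{u\in L^2(0,T;H^1(\Omega)):u_t\in L^2(0,T;H^1(\Omega)^*)\}.
\]
Here $\inf\emptyset=+\infty$. Controls in $\UU$ are continuous in time with values in $L^2(\Omega)$, which allows the hitting time to be differentiated.

Weak solutions of the LLB equation were constructed in \cite{Le}, and a tracking problem with finitely many coils was studied in \cite{PS0}. Following work on fluid models \cite{FC,AN}, the paper \cite{PS} proves existence of minimizers for \eqref{cost} and a first-order necessary condition. It also proves that positivity of the second variation on the critical cone is sufficient for quadratic growth. No second-order necessary condition is given there, and one may ask whether the sufficient condition is the best possible.

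For a curved admissible set, such as a ball, a curvature term is expected. For pointwise affine constraints one expects none, because such sets are usually \emph{polyhedric}: every critical direction is a limit of feasible critical directions. Polyhedricity closes the gap between necessary and sufficient conditions \cite{BS,CW1}. It also makes the metric projection directionally differentiable \cite{Mi,Ha}. It is known for pointwise bounds in Dirichlet spaces and many other vector lattices \cite{Mi,Ha,GW2}. In vector-valued first-order Sobolev spaces, G.~Wachsmuth \cite{GW1} proved it for affine constraints whose active normals are linearly independent. Counterexamples are known for intersections of polyhedric sets \cite{GW2} and for bounds in spaces of negative order \cite{CW2}. These results do not decide the matter in $\UU$, which D.~Wachsmuth \cite{DW} showed is not a lattice.

\textbf{Main Contributions of the Paper.} We consider the constraint $u(x,t)-b(x,t)\in\lambda P$, where $b$ is a bias field and $P\subset\R^3$ is a polytope. We allow every $P$ except prisms over polygons with at most three edge directions. Theorem \ref{T-gap} gives one cost functional, one stationary control, and two bias fields for which the active constraints and the tangent cones agree. The control is globally optimal for one bias and is not locally optimal for the other. Three conclusions follow for this class of constraints.
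\begin{itemize}
\item The condition of \cite{PS} is not necessary, even with a non-strict inequality.
\item It is no longer sufficient if it is imposed only on the closure of the feasible critical directions.
\item No criterion that depends only on the cost functional, the control, the active constraints and the tangent cone is both necessary and sufficient for local optimality.
\end{itemize}
The data and the bias fields are constructed for this purpose. The bias fields are bounded, and they are continuous except at one instant of time.

The cause lies in the control space. Theorem \ref{T-poly}, which involves no bias, shows that $\{u\in\UU:u\in P\}$ is not polyhedric and that the projection onto it is not directionally differentiable. The active normals of a tetrahedron are always linearly independent, so the theorem of \cite{GW1} does not extend to $\UU$. We know of no earlier example of either failure for pointwise affine constraints in this space.

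The construction uses two features of $\UU$. Spatial averages change little over short times, while oscillations of mean zero can be switched on at the parabolic scale at bounded cost. We use such oscillations to confine averages of a perturbation to lines determined by the edges of $P$. Four coplanar lines then give a chain of linear relations whose nonzero solutions decay geometrically but never vanish. A critical direction can follow the whole chain, whereas a feasible one cannot. Parabolically scaled oscillations already appear in \cite{DW}. The repeated splitting resembles the laminates of \cite{CFM}, and alternating two behaviours along a sequence of scales is the idea behind the nondifferentiable projections of \cite{Kr,Sh}.

Section \ref{S2} states the results and the basic inequalities. Section \ref{S3} constructs the constraints on averages, and Section \ref{S4} combines them to disprove polyhedricity. Section \ref{S5} treats the control problem. A regularity lemma is proved in the Appendix.

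\section{Main Results and Inequalities}\label{S2}

\subsection{Main Results}
We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$, and $\langle\mu,k\rangle=\int_{\Omega_T}\mu\cdot k$. As in the optimality conditions of \cite{PS}, the space $\UU$ carries the inner product
\[
((u,k))=\int_0^T(u,k)_{H^1(\Omega)}+(u_t,k_t)_{H^1(\Omega)^*}\,dt .
\]
Its norm is denoted by $\|\cdot\|$. The state space $\mathcal M$ consists of the functions in $L^2(0,T;H^3(\Omega))\cap H^1(0,T;H^1(\Omega))$ that satisfy the Neumann condition. It embeds into $C([0,T];H^2(\Omega))$.

For a closed convex set $K\subset\UU$ and $v\in K$, the cone of feasible directions is $\mathcal F_K(v)=\bigcup_{\rho>0}\rho^{-1}(K-v)$. Its closure is the tangent cone $\mathcal T_K(v)$. The set $K$ is \emph{polyhedric} if
\[
\mathcal T_K(v)\cap\ker\mu=\overline{\mathcal F_K(v)\cap\ker\mu}
\]
whenever $v\in K$ and $\mu\in\UU^*$ is nonnegative on $\mathcal T_K(v)$.

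Let $\wu$ be a control with state $\wm$, and put $\wT=T^*(\wu)$ and $d=\wm(\wT)-m_\Omega$. The hypotheses of \cite{PS} are
\begin{equation}\label{hyp}
0<\wT<T,\qquad(d,\wm_t(\wT))<0,\qquad \wm\text{ is twice differentiable at }\wT\text{ in }L^2(\Omega).
\end{equation}
Let $z$ and $\xi$ be the first and second derivatives of the control-to-state map at $\wu$ in the direction $k$. With all functions evaluated at $\wT$, define
\begin{equation}\label{DG}
\mathcal D[k]=-\frac{(z,d)}{(\wm_t,d)},\qquad
\mathcal G[k]=-\frac{\|\wm_t\mathcal D[k]+z\|_2^2+(\wm_{tt}\mathcal D[k]^2+2z_t\mathcal D[k]+\xi,d)}{2(\wm_t,d)}.
\end{equation}
The first and second variations of the cost are
\[
\mathcal Y(k)=\wT\mathcal D[k]+((\wu,k)),\qquad
\mathcal Q(k)=\mathcal D[k]^2+2\wT\mathcal G[k]+\|k\|^2 .
\]
These are the forms of \cite{PS}, where $(z,d)$ and $(\xi,d)$ are also expressed through the adjoint state. Put $\Upsilon=\ker\mathcal Y$.

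We call $\wu\in\UU_{ad}$ a \emph{regular extremal} if \eqref{hyp} holds and $\mathcal Y\ge0$ on $\mathcal T_{\UU_{ad}}(\wu)$. Theorem 2.5 of \cite{PS} states that a regular extremal is a local minimizer with quadratic growth if
\begin{equation}\label{SSC}
\mathcal Q(k)>0\quad\text{for all nonzero }k\in\mathcal T_{\UU_{ad}}(\wu)\cap\Upsilon .
\end{equation}

\begin{Ass}\label{A}
The set $P\subset\R^3$ is a convex polytope with nonempty interior. It is not a prism, right or oblique, over a polygon with at most three edge directions.
\end{Ass}

The assumption holds for all regular solids except the cube. In particular, it covers the constraint $|u_1|+|u_2|+|u_3|\le1$.

\begin{Thm}[Gap in the Second-Order Conditions]\label{T-gap}
Let $n\in\{1,2,3\}$ and $T,\delta,\Lambda>0$, and let $P$ satisfy Assumption \ref{A}. There exist a constant initial state $m_0$, a target $m_\Omega\in H^2(\Omega)$, a control $\wu$, a number $\lambda>0$ and bounded fields $b^\flat,b^\sharp\in\UU$ such that the sets
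\[
\UU_{ad}^\flat=\{u\in\UU:u-b^\flat\in\lambda P\text{ a.e.}\},\qquad
\UU_{ad}^\sharp=\{u\in\UU:u-b^\sharp\in\lambda P\text{ a.e.}\}
\]
have the following properties.
\begin{enumerate}[(i)]
\item The control $\wu$ is a regular extremal for both sets. At each point of $\Omega_T$ the same facets are active, and the two tangent cones at $\wu$ coincide.
\item For both sets, $\mathcal Q(k)\ge\frac34\|k\|^2$ for every feasible direction $k\in\Upsilon$. However, $\mathcal Q(h)\le-\Lambda\|h\|^2$ for some nonzero tangent direction $h\in\Upsilon$.
\item $\mathcal J(u)\ge\mathcal J(\wu)+\frac14\|u-\wu\|^2$ for every $u\in\UU_{ad}^\flat$.
\item The control $\wu$ is not a local minimizer of $\mathcal J$ on $\UU_{ad}^\sharp$.
\end{enumerate}
For $n=3$, both sets are intersected with a closed ball of $\UU$ that contains $\wu$ in its interior and on which the smallness condition of \cite[Theorem 2.1]{PS} holds.
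\end{Thm}

The proof is given in Section \ref{S5}. From now on, $K=\{v\in\UU:v\in P\text{ a.e.}\}$, and $q$ denotes the average of the vertices of $P$, which is an interior point.

\begin{Thm}[Failure of Polyhedricity]\label{T-poly}
Under Assumption \ref{A}, the set $K$ is not polyhedric. Moreover, if $\Pi$ is the metric projection of $\UU$ onto $K$, there are $f,g\in\UU$ such that $\rho^{-1}(\Pi(f+\rho g)-\Pi(f))$ has no weak limit as $\rho\to0^+$.
\end{Thm}

Both theorems follow from the next proposition. It is proved in Section \ref{S4}, together with Theorem \ref{T-poly}.

\begin{Pro}\label{P-main}
Under Assumption \ref{A}, there are a constant vector $e$ with $\|e\|_2=1$, a ball $D\subset\Omega$ and a constant $C_0$ with the following property. Put $\ell(k)=(k(0),e)$. For every $\varepsilon>0$ there exist $t_*\in(0,T)$, $\mu\in C^\infty(\overline{\Omega_T};\R^3)$, $v^\flat,v^\sharp\in K$, a sequence $h_j\to h$ in $\UU$, and sequences $\rho_j\downarrow0$ and $\sigma_j\downarrow0$ such that:
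\begin{enumerate}[(a)]
\item $\ell(h)=1$, $\|h\|\le C_0$ and $\langle\mu,h\rangle=0$. For $t\le t_*$ we have $\mu=0$ and $v^\flat=v^\sharp=q$, and $h_j=0$ in $D$.
\item At each point, $v^\flat$ and $v^\sharp$ lie on the same facets of $P$ and minimize $p\mapsto\mu\cdot p$ over $P$. Moreover, $\mathcal T_K(v^\flat)=\mathcal T_K(v^\sharp)$.
\item $v^\sharp+\rho_jh_j\in K$ for large $j$, and $\langle\mu,h_j\rangle=o(\rho_j)$.
\item Suppose that $v=v^\sharp$ and $\rho=\sigma_j$, or that $v=v^\flat$ and $\sigma_{j+1}\le\rho\le\sigma_j$. If $v+\rho k\in K$, then
\[
|\ell(k)|\le\varepsilon\|k\|+\frac1{j+1}\Big(1+\frac{\langle\mu,k\rangle}{\rho}\Big).
\]
\end{enumerate}
Properties (b)--(d) persist if the same smooth function with compact support in $D\times(0,t_*)$ is added to $v^\flat$ and $v^\sharp$, provided that the sums belong to $K$.
\end{Pro}

The last hypothesis in \eqref{hyp} will be checked with the following lemma, which is proved in the Appendix.

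\begin{Lem}\label{L-mtt}
Let $m\in\mathcal M$ solve \eqref{LLB} with $u,u_t\in\UU$. If $\|m\|_{\mathcal M}+\|u\|$ is below a constant depending only on $\Omega$ and $T$, then $m\in C^2((0,T);L^2(\Omega))$.
\end{Lem}

\subsection{Inequalities}
For $k\in\UU$ and scalar $\zeta\in H^1(\Omega)$, we have
\begin{equation}\label{basic}
\max_t\|k(t)\|_2\le C\|k\|,\qquad
\Big|\int_\Omega\zeta\,(k(t)-k(t'))\,dx\Big|\le\|\zeta\|_{H^1(\Omega)}|t-t'|^{1/2}\|k\|.
\end{equation}

\begin{Lem}\label{L-osc}
Let $F(y,s)$ be smooth, $1$-periodic with mean zero in $y$, and compactly supported in $0<s<3$. Write $F_s=G_{yy}$ with $G$ periodic of mean zero, and put $E(F)=\int_0^3\int_0^1|F_y|^2+|G_y|^2\,dy\,ds$. For $\varphi\in C_c^\infty(\Omega)$ and $t_0\in[0,T)$,
\[
\limsup_{N\to\infty}\big\|\varphi(x)F(Nx_1,N^2(t-t_0))\big\|^2\le\|\varphi\|_2^2\,E(F).
\]
\end{Lem}

\begin{proof}
At each time, the $H^1$ norm of the function is at most $N\|\varphi F_y\|_2+O(1)$. Its time derivative is
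\[
N^2\varphi G_{yy}=N\partial_1(\varphi G_y)-\partial_1(G\,\partial_1\varphi)+G\,\partial_1^2\varphi ,
\]
whose norm in $H^1(\Omega)^*$ is at most $N\|\varphi G_y\|_2+O(1)$. Square these bounds, integrate with $dt=N^{-2}ds$, and use the weak convergence of rapidly oscillating periodic functions to their means.
\end{proof}

\begin{Lem}\label{L-Riesz}
Let $\mathcal R:\UU^*\to\UU$ be the Riesz map. If $f\in L^2(0,T;H^1(\Omega))$, then
\[
\|\mathcal Rf\|_{\mathcal M}+\|\partial_t\mathcal Rf\|\le C\|f\|_{L^2(0,T;H^1(\Omega))}.
\]
\end{Lem}

\begin{proof}
Expand in the products of $\cos(\beta t)$, $\beta\in\frac\pi T\mathbb N_0$, with Neumann eigenfunctions of $I-\Delta$, whose eigenvalues we denote by $\alpha\ge1$. The map $\mathcal R$ multiplies the coefficients by $r=\alpha/(\alpha^2+\beta^2)$. The claim follows from $(\alpha^3+\alpha\beta^2+\beta^4/\alpha)r^2\le\alpha$.
\end{proof}

\section{Constraints on Spatial Averages}\label{S3}

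\subsection{Four Coplanar Lines}
Let $\mathcal L$ be the smallest family of subspaces of $\R^3$ that contains the edge directions of $P$ and is closed under sums and intersections.

\begin{Lem}\label{L-lines}
There are $\gamma\in(0,1)$ and linearly independent vectors $M_0,M_1$ such that, with $M_{j+2}=\gamma^2M_j$, all the lines $\R M_j$ and $\R(M_j-M_{j+1})$ belong to $\mathcal L$.
\end{Lem}

\begin{proof}
We first show that $\mathcal L$ contains four distinct coplanar lines. We may suppose that no four edge directions are coplanar.

Assume that there are four edge directions of which no three are coplanar. They are spanned by $a_1,a_2,a_3$ and $a_1+a_2+a_3$ for a suitable basis. Intersecting planes spanned by complementary pairs gives the lines through $a_1+a_2$, $a_1+a_3$ and $a_2+a_3$. The plane spanned by the last two meets $\R a_1+\R a_2$ in $\R(a_1-a_2)$. This is the classical construction of a harmonic conjugate, and it gives the four lines through $a_1$, $a_2$ and $a_1\pm a_2$.

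If there is no such quadruple, then all edge directions but one lie in a plane $H$. This is clear when there are only three directions. Otherwise some plane $H$ contains three of them. Two directions outside $H$ would span a plane containing at most one of these three, and together with the other two they would form a quadruple of the excluded kind. Now every vertex has exactly one edge that is not parallel to $H$. Hence every vertex minimizes or maximizes over $P$ a linear form with kernel $H$, and parallel edges join the bottom vertices to the top ones. Thus $P$ is a prism excluded by Assumption \ref{A}.

Among the four coplanar lines, choose two that are adjacent in the cyclic order. They have generators $a,a'$ for which the other two lines are spanned by $a-s_1a'$ and $a-s_2a'$, with $0<s_1<s_2$. Take $M_0=a$, $M_1=s_1a'$ and $\gamma^2=s_1/s_2$.
\end{proof}

We scale the vectors so that $e:=M_0$ satisfies $\|e\|_2=1$. Note that $|M_j|$ is comparable to $\gamma^j$.

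\subsection{Splittings and Tests}
A \emph{datum} $(\zeta,O,B,M)$ consists of a relatively open set $O\subset\overline\Omega$, scalar functions $\zeta\in C_c^\infty(O;[0,1])$ and $B\in C_c^\infty(O\cap\Omega)$, and a vector $M\in\R^3$. The weight $\zeta$ defines an average, and $BM$ is a perturbation that we want to keep feasible.

Fix $\chi\in C_c^\infty((0,3);[0,1])$ with $\chi=1$ on $[1,2]$. Fix also smooth nonnegative $1$-periodic functions $\alpha\le1$, $\beta'$ and $\beta''$ such that $\beta'$ and $\beta''$ have mean one and
\[
\alpha=1\text{ near }\supp\beta',\qquad\alpha=0\text{ near }\supp\beta'',\qquad\beta'\le\gamma^{-1/2}.
\]
In this section and the next, primes are labels and not derivatives.

Given $M=M'+M''$, the \emph{splitting} of a datum at time $t_0$ with frequency $N$ consists of the two data defined by
\begin{align*}
\zeta'&=\zeta\,\alpha(Nx_1),&B'&=B\beta'(Nx_1),&O'&=\{x\in O:Nx_1\notin\supp\beta''\},\\
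\zeta''&=\zeta-\zeta',&B''&=B\beta''(Nx_1),&O''&=\{x\in O:Nx_1\notin\supp\beta'\},
\end{align*}
together with the function $S=\chi(N^2(t-t_0))(B'M'+B''M''-BM)$. On the \emph{plateau} $N^{-2}\le t-t_0\le2N^{-2}$, the sum $BM+S$ equals $B'M'$ in $O'$ and $B''M''$ in $O''$. For large $N$, Lemma \ref{L-osc} and \eqref{basic} give
\begin{gather}
\|S\|+\|S\|_\infty\le C(|M'|+|M''|)\|B\|_\infty,\label{split1}\\
\Big|\int_\Omega\zeta\,k(t_0)\,dx-\int_\Omega(\zeta'+\zeta'')\,k(t_0+N^{-2})\,dx\Big|\le N^{-1}\|\zeta\|_{H^1(\Omega)}\|k\|.\label{split2}
\end{gather}

\begin{Lem}\label{L-test}
For each $L\in\mathcal L$ there is a constant $C_L$ with the following property. Let $(\zeta,O,B,M)$ be a datum with $M\in L$, and let $\eta>0$ and $0\le t_0<\bar t\le T$. Then there are a compact interval $I\subset(t_0,\bar t)$, smooth vector fields $U,V,Z,\mu$ with compact supports in $O\times I$, and a constant $A$, such that the following statements hold for every $w\in(0,1)$, with $v=q+U+wV$.
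\begin{enumerate}[label=\textup{(T\arabic*)}]
\item $Z=0$ for $x\notin\supp B$, and $\|Z\|+\|Z\|_\infty\le C_L|M|\|B\|_\infty$. If $O\subset\Omega$, then $\|U\|\le C_L|O|^{1/2}$.
\item At each point, $v$ belongs to $P$ and minimizes $p\mapsto\mu\cdot p$ over $P$. The field $v+\rho(BM+Z)$ takes values in $P$ if $|\rho|$ is small enough, depending on $w$.
\item If $k\in\UU$, $\rho>0$ and $v+\rho k\in P$ a.e.\ on $\supp\mu$, then $Y=\int_\Omega\zeta\,k(t_0)\,dx$ satisfies
\[
\dist(Y,L)\le\eta\|k\|+A\langle\mu,k\rangle,\qquad
|Y|\le\eta\|k\|+A\big(\langle\mu,k\rangle+w/\rho\big).
\]
\end{enumerate}
\end{Lem}

We call $(U,V,Z,\mu)$ a \emph{test} for $L$ at time $t_0$ with tolerance $\eta$, and we call $O\times I$ its \emph{cylinder}. Property (T2) implies that $\mu\cdot(BM+Z)=0$, and that $\mu\cdot k\ge0$ in (T3). Two tests at the same time $t_0$ can be placed in disjoint intervals, by constructing the second with $\bar t=\min I$. We always do so.

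\begin{proof}[Proof of Lemma \ref{L-test}]
We follow the inductive definition of $\mathcal L$.

\step{I}{Edge directions.} Number the vertices $p_1,\dots,p_r$ so that $[p_1,p_2]$ is an edge with direction $L$. Fix a smooth $1$-periodic function $g\ge0$ of mean one, supported in $(0,1/r)$ modulo one. Put $\mathbf d=(p_2-p_1)/\|g\|_\infty$.

Given $\vartheta>0$, mollify the periodic step function that equals $p_i$ on $((i-1)/r,i/r)$. We obtain a smooth $P$-valued function $f$ with mean $q$, equal to $p_i$ near a closed interval $J_i$. We can arrange that $\supp g\subset J_1$ modulo one and that $\sum|J_i|\ge1-\vartheta$.

For a function $\theta(s)\ge0$, let $f^s=e^{\theta(s)\partial_y^2}f$ and $g^s=e^{\theta(s)\partial_y^2}g$. If $\theta(s)=|s-\frac32|$, then
\[
\int_0^3a|\chi e^{-a\theta}|^2+a^{-1}|\partial_s(\chi e^{-a\theta})|^2\,ds\le C\quad\text{for all }a\ge1 .
\]
By Parseval's identity,
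\begin{equation}\label{energy}
E(\chi(f^s-q))+E(\chi(g^s-1))\le C,
\end{equation}
with $C$ independent of $\vartheta$. Since $f$ and $g$ are smooth, \eqref{energy} persists, with $C+1$ in place of $C$, if $\theta$ is replaced by a nonnegative function sufficiently close to it in $H^1(0,3)$. We choose such a function that is smooth and vanishes near $s=\frac32$.

Take $\varphi\in C_c^\infty(O;[0,1])$ equal to one near $\supp\zeta\cup\supp B$. With $y=Nx_1$ and $s=N^2(t-t_0)$, set
\[
U=\varphi\chi\,(f^s-q),\qquad V=\varphi\chi\,g^s\mathbf d,\qquad Z=\chi B\,(g^s-1)M .
\]
For large $N$, Lemma \ref{L-osc} and \eqref{energy} give (T1). Since $\varphi B=B$,
\[
v+\rho(BM+Z)=(1-\varphi\chi)(q+\rho BM)+\varphi\chi\,e^{\theta\partial_y^2}\big[f+(w\mathbf d+\rho BM)g\big].
\]
For small $|\rho|$, the bracket lies on the edge $[p_1,p_2]$ wherever $g\ne0$, and it equals $f$ elsewhere. The heat kernel is a probability measure, so the whole expression lies in $P$.

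For $1\le i\le r$, choose $n_i$ such that $p_i$ is the only minimizer of $p\mapsto n_i\cdot p$ over $P$. Choose $n_0$ such that the corresponding set of minimizers is $[p_1,p_2]$. Checking at the vertices and using convexity, we obtain
\begin{equation}\label{expose}
|p-p_i|\le Cn_i\cdot(p-p_i),\qquad\dist(p-p_1,L)\le Cn_0\cdot(p-p_1)\qquad(p\in P).
\end{equation}
Let $X_i$ be the compact set where $x\in\supp\zeta$, $y\in J_i$ modulo one, and $s$ lies in a small closed interval around $\frac32$. Near these sets, $v=f+wg\mathbf d$. Thus $v\in[p_1,p_2]$ and $|v-p_1|\le Cw$ near $X_1$, while $v=p_i$ near $X_i$ for $i\ge2$. Take nonnegative smooth cutoffs $\psi_i$, equal to one on $X_i$, with disjoint supports in these neighbourhoods. Put $\mu=\psi_1n_0+\sum_{i\ge2}\psi_in_i$. Then (T2) holds.

Let $k$ be as in (T3). Applying \eqref{expose} to $p=v+\rho k$ gives, a.e.\ on $\bigcup X_i$,
\[
\dist(k,L)\le C\mu\cdot k,\qquad(n_1\cdot k)^-\le C(\mu\cdot k+w/\rho).
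\]
Multiply by $\zeta$, integrate in $x$, and average over the time interval of the sets $X_i$. For large $N$, the points $x$ with $y\notin\bigcup J_i$ have measure at most $2\vartheta|\Omega|$. By \eqref{basic}, the error made by omitting them and by replacing $t$ with $t_0$ is at most $C(\vartheta^{1/2}+N^{-1}\|\zeta\|_{H^1(\Omega)})\|k\|$. Choose first $\vartheta$ small and then $N$ large. This proves (T3), for any prescribed tolerance, with $(n_1\cdot Y)^-$ in place of $|Y|$.

Repeat the construction in a disjoint time interval with $p_1$ and $p_2$ exchanged, and add the two quadruples. This bounds $(n_2\cdot Y)^-$ as well. Since $n_1\cdot\mathbf d>0>n_2\cdot\mathbf d$, we have
\[
|Y|\le C\big(\dist(Y,L)+(n_1\cdot Y)^-+(n_2\cdot Y)^-\big),
\]
and (T3) follows.

\step{II}{Intersections.} Let $L=L'\cap L''$, where the lemma holds for $L'$ and $L''$. Add a test for $L'$ and a test for $L''$, both with the given datum at time $t_0$. Their time intervals are disjoint, so (T1) and (T2) hold. Property (T3) follows from $\dist(Y,L)\le C(\dist(Y,L')+\dist(Y,L''))$ if the two tolerances are small enough.

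\step{III}{Sums.} Let $L=L'+L''$. Write $M=M'+M''$ with $M'\in L'$, $M''\in L''$ and $|M'|+|M''|\le C|M|$. Split the datum at time $t_0$ with a large frequency $N$. Inside the plateau, place tests for $L'$ and $L''$ with the two new data, at time $t_0+N^{-2}$ and with tolerance $\eta/3$. Add the two tests, and add $S$ to the component $Z$.

Estimate \eqref{split1} gives (T1). On each of the two cylinders, $v$ and $BM+Z$ agree with the fields of the corresponding test. Elsewhere $v=q$ is an interior point. This proves (T2). Finally, (T3) follows by adding the estimates for the two tests and using \eqref{split2}.
\end{proof}

\section{Failure of Polyhedricity}\label{S4}

\begin{proof}[Proof of Proposition \ref{P-main}]
Fix $B_0\in C_c^\infty(\Omega)$ with mean value one, and $\zeta_0\in C_c^\infty(\Omega;[0,1])$ equal to one near $\supp B_0$. Let $O_0=\Omega$, and let $D\subset\Omega$ be a ball disjoint from $\supp B_0$. Constants denoted by $C$ do not depend on $\varepsilon$ or $j$. The tolerances are $\eta_j=c\,\varepsilon(\gamma/2)^j$, with a small constant $c$ fixed in Step II.

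\step{I}{An infinite chain of tests.} Stage $0$ consists of two tests at time $t_0=0$ with tolerance $\eta_0$. One is for $\R M_0$, with datum $(\zeta_0,O_0,B_0,M_0)$. The other is for $\{0\}\in\mathcal L$, with datum $(1-\zeta_0,\overline\Omega\setminus\supp B_0,0,0)$.

At stage $j\ge1$, split $(\zeta_{j-1},O_{j-1},B_{j-1},M_{j-1})$ at time $t_{j-1}$ with frequency $N_j$, taking $M'=M_j$ and $M''=M_{j-1}-M_j$. Call the splitting function $S_j$ and the first new datum $(\zeta_j,O_j,B_j,M_j)$. Choose $N_j\ge2^j$ so large that \eqref{split1} holds, that $t_{j-1}+3N_j^{-2}$ precedes both time intervals of stage $j-1$, and that
\[
N_j^{-1}\|\zeta_{j-1}\|_{H^1(\Omega)}\le\eta_j,\qquad|O_j|\le\gamma_1|O_{j-1}| .
\]
Here $\gamma_1<1$ is fixed, and the last condition can be met because $\supp\beta''$ has positive measure. Put $t_j=t_{j-1}+N_j^{-2}$. Inside the plateau, place tests for $\R M_j$ and $\R(M_{j-1}-M_j)$ with the two new data, at time $t_j$ and with tolerance $\eta_j$. These exist by Lemmas \ref{L-lines} and \ref{L-test}.

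Let $(U_j,V_j,Z_j,\mu_j)$ be the sum of the two tests of stage $j$, and let $Q_j$ be the union of their cylinders. The plateaus are nested. The time intervals of all the tests are disjoint, and they lie to the right of $t_*=\lim t_j>0$. For numbers $w_j\in(0,1)$ with $w_j\|V_j\|\le2^{-j}$, define
\[
v=q+\sum_{j\ge0}(U_j+w_jV_j),\qquad h=B_0M_0+\sum_{j\ge1}S_j+\sum_{j\ge0}Z_j .
\]
For $j\ge1$ we have $\|U_j\|\le C\gamma_1^{j/2}$, so $v\in K$. Since $\|B_j\|_\infty\le C\gamma^{-j/2}$, the functions $S_j$ and $Z_j$ are bounded by $C\gamma^{j/2}$ in both $\UU$ and $L^\infty$. Hence $h$ is bounded, and $\|h\|\le C_0$ with $C_0$ independent of $\varepsilon$. Also, $\ell(h)=(B_0e,e)=1$, and $h=0$ for $x\notin\supp B_0$.

On the cylinder of any test, $h$ equals the field $BM+Z$ of that test. Indeed, the later splittings and the other tests vanish at those times, and the pieces $B''M''$ split off at earlier stages vanish at those points. Therefore
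\begin{equation}\label{hQ}
\mu_j\cdot h=0,\qquad|h|\le C\gamma^{j/2}\text{ on }Q_j,\qquad v=q\text{ outside }\textstyle\bigcup_jQ_j .
\end{equation}

\step{II}{An estimate for feasible directions.} Let $v+\rho k\in K$. Put
\[
Y_j=\int_\Omega\zeta_j\,k(t_j)\,dx,\qquad\mathcal E_j=\eta_j\|k\|+A_j\langle\mu_j,k\rangle,
\]
where $A_j$ is the larger of the constants $A$ of stage $j$. Let $\alpha_jM_j$ be the orthogonal projection of $Y_j$ onto $\R M_j$. By (T3) and \eqref{split2},
\[
|Y_j-\alpha_jM_j|\le\mathcal E_j\quad(j\ge0),\qquad
\dist\big(Y_{j-1}-Y_j,\R(M_{j-1}-M_j)\big)\le2\mathcal E_j\quad(j\ge1).
\]
Now
\[
\alpha_{j-1}M_{j-1}-\alpha_jM_j=\alpha_{j-1}(M_{j-1}-M_j)+(\alpha_{j-1}-\alpha_j)M_j,
\]
and the distance from $M_j$ to $\R(M_{j-1}-M_j)$ is comparable to $\gamma^j$. It follows that
\[
|\alpha_{j-1}-\alpha_j|\le C\gamma^{-j}(\mathcal E_{j-1}+\mathcal E_j).
\]
The second inequality of (T3) gives $|\alpha_j|\le C\gamma^{-j}(\mathcal E_j+A_jw_j/\rho)$. The test for $\{0\}$ gives $|\int_\Omega k(0)\,dx-Y_0|\le\mathcal E_0$. Summing these estimates up to stage $j$, we obtain
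\[
|\ell(k)|\le C\sum_{i\le j}\gamma^{-i}\mathcal E_i+C\gamma^{-j}A_jw_j/\rho .
\]
For $c$ small enough, there are thus constants $\Theta_j>0$, independent of the numbers $w_i$, such that
\begin{equation}\label{rigid}
|\ell(k)|\le\varepsilon\|k\|+\Theta_j\Big(\sum_{i\le j}\langle\mu_i,k\rangle+\frac{w_j}\rho\Big)\quad\text{for every }j\ge0 .
\end{equation}

\step{III}{Choice of the parameters.} Let $c_{-1}=\sigma_{-1}=\rho_{-1}=1$. For $j=0,1,\dots$, choose positive numbers $c_j,\sigma_j,w_j^\sharp,\rho_j$, in this order, so that
\begin{align*}
c_j&\le c_{j-1},&c_j\|\mu_j\|_{C^j}&\le2^{-j}\rho_{j-1},\\
\sigma_j&\le\sigma_{j-1}/2,&(j+1)\Theta_j\sigma_j&\le c_j,\\
w_j^\sharp(1+\|V_j\|)&\le2^{-j-1},&(j+1)\Theta_jw_j^\sharp&\le\sigma_j .
\end{align*}
We take $\rho_j\le\rho_{j-1}/2$ so small that $q+\rho_jh\in P$ everywhere, and that $q+U_i+w_i^\sharp V_i+\rho_jh\in P$ on $Q_i$ for $i\le j$. This is possible by (T2).

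Put $w_j^\flat=w_j^\sharp\sigma_{j+1}/\sigma_j$. Let $v^\flat$ and $v^\sharp$ be the functions $v$ associated with the two sequences, and let $\mu=\sum c_j\mu_j$. Then $\mu$ is smooth, and (a) holds.

\step{IV}{Verification of (b)--(d).} The minimizing property in (b) follows from (T2). At a point of $Q_j$, the slack of any facet is a nonnegative affine function of $w_j\in(0,1)$. It therefore vanishes for all $w_j$ or for none, so the active facets agree. The directions $\pm V_j$ are feasible at both $v^\flat$ and $v^\sharp$. Hence $\pm(v^\flat-v^\sharp)$ belongs to both tangent cones. The identity $u-v^\sharp=(u-v^\flat)+(v^\flat-v^\sharp)$, for $u\in K$, now shows that the cones coincide.

For (c), set
\[
h_j=h-\sum_{i>j}(U_i+w_i^\sharp V_i).
\]
Then $h_j\to h$, and $h_j=h$ outside $\bigcup_{i>j}Q_i$. Outside this union, $v^\sharp+\rho_jh_j\in P$ by the choice of $\rho_j$. On $Q_i$ with $i>j$, we have
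\[
v^\sharp+\rho_jh_j=(1-\rho_j)v^\sharp+\rho_j(q+h),
\]
which lies in $P$ for large $j$ by \eqref{hQ}. Moreover,
\[
0\le\langle\mu,h_j\rangle=\sum_{i>j}c_i\langle\mu_i,q-v^\sharp\rangle\le C2^{-j}\rho_j .
\]

For (d), all the numbers $\langle\mu_i,k\rangle$ are nonnegative, so $\sum_{i\le j}\langle\mu_i,k\rangle\le\langle\mu,k\rangle/c_j$. In both cases of (d), $\rho\le\sigma_j$ and $w_j/\rho\le w_j^\sharp/\sigma_j$. Thus (d) follows from \eqref{rigid} and Step III.

Finally, $\mu$, $V_j$ and $h_j$ vanish on $D\times(0,t_*)$. The arguments above are therefore unaffected by a common change of $v^\flat$ and $v^\sharp$ in this set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-poly}]
Let $g=\mathcal R\ell$. Apply Proposition \ref{P-main} with $\varepsilon C_0<1$ and $2\varepsilon C_0^2\|g\|<1$, and write $v=v^\sharp$. By (b), $\mu$ is nonnegative on $\mathcal T_K(v)$. Letting $j\to\infty$ in (d), we find that $|\ell(k)|\le\varepsilon\|k\|$ on $\mathcal F_K(v)\cap\ker\mu$, and hence on its closure. By (a) and (c), the direction $h$ belongs to $\mathcal T_K(v)\cap\ker\mu$ and violates this bound. So $K$ is not polyhedric.

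Put $f=v-\mathcal R\mu$, so that $\Pi(f)=v$. The difference quotient $k_\rho=\rho^{-1}(\Pi(f+\rho g)-v)$ satisfies $\|k_\rho\|\le\|g\|$. It minimizes
\[
\Phi_\rho(k)=\tfrac12\|k\|^2-\ell(k)+\rho^{-1}\langle\mu,k\rangle
\]
over $\rho^{-1}(K-v)$. Comparison with $k=0$ gives $\langle\mu,k_\rho\rangle\le\rho\|g\|^2$. Hence (d) yields $\limsup\ell(k_{\sigma_j})\le\varepsilon\|g\|$.

For $\rho=\rho_j\|h\|^2$, compare instead with $h_j/\|h\|^2$. By (c),
\[
\ell(k_\rho)\ge-\Phi_\rho(k_\rho)\ge-\Phi_\rho\big(h_j/\|h\|^2\big)\longrightarrow\frac1{2\|h\|^2}>\varepsilon\|g\| .
\]
Thus $\ell(k_\rho)$ has no limit as $\rho\to0^+$.
\end{proof}

\section{Second-Order Optimality Condition}\label{S5}

We construct an extremal whose second variation is close to $\|k\|^2-\Gamma\ell(k)^2$. The negative term comes from the acceleration $\wm_{tt}(\wT)$ in \eqref{DG}.

\begin{proof}[Proof of Theorem \ref{T-gap}]
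Put $\Gamma=(\Lambda+2)C_0^2$, and apply Proposition \ref{P-main} with $\Gamma\varepsilon^2\le\frac18$. Let $\kappa>0$ be small, with $\tau:=\kappa^2<t_*$. The constants in estimates involving powers of $\kappa$ do not depend on $\kappa$.

\step{I}{The state equation near zero.} We take $m_0=-ce$ with $c\in\R$. Multiplication maps $H^2(\Omega)\times H^1(\Omega)$ into $H^1(\Omega)$. Hence the nonlinear terms of \eqref{LLB} are continuous polynomials on $\mathcal M\times\UU$ with values in $L^2(0,T;H^1(\Omega))$. The linearization at zero is the Neumann problem for $\partial_t-\Delta+I$. By the implicit function theorem, there is $R>0$ such that the state $m_u\in\mathcal M$ depends smoothly on $(u,c)$ for $\|u\|,|c|\le R$, with bounded derivatives up to order three. By the equation and \eqref{basic}, the same holds with values in $C^1([0,T];L^2(\Omega))$. For $n=3$, we decrease $R$ so that the smallness condition of \cite{PS} holds, and the ball in the theorem is $\{\|u\|\le R\}$.

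The terms $\Delta m$ and $m\times\Delta m$ have integral zero. Therefore
\begin{equation}\label{mean}
(m_t,e)=\big(u+m\times u-(1+|m|^2)m,\,e\big).
\end{equation}

\step{II}{The control and the target.} Take a nonnegative $\varrho\in C_c^\infty(D)$ with mean value one over $\Omega$. Take $\omega\in C_c^\infty(0,t_*)$ that equals $\Gamma\kappa^{-3}$ near $\tau$, is nondecreasing before $\tau$ and is nonincreasing afterwards. We make its support so short that $\|\omega\|_{L^2(0,T)}\le\kappa^3$. Set
\[
\nu=-\varrho(x)\,\omega_t(t)\,e,\qquad\widetilde\mu=\kappa^3\mu+\nu .
\]
Integration by parts in time shows that $\|\widetilde\mu\|_{\UU^*}\le C\kappa^3$.

Let $l_u\in\UU^*$ be the derivative of $u\mapsto(m_u(\tau),e)$. The linearized state vanishes at $t=0$ and is bounded in $C^1([0,T];L^2(\Omega))$, so $\|l_u\|_{\UU^*}\le C\tau$. Also, $l_u$ is Lipschitz in $(u,c)$, uniformly in $\tau$. For $0\le c\le2\kappa$, the contraction principle gives a solution of
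\begin{equation}\label{fixed}
\wu=\mathcal R(\widetilde\mu+\kappa\,l_{\wu})
\end{equation}
that depends continuously on $c$. This control and its state satisfy
\[
\|\wu\|\le C\kappa^3,\qquad\|\wm\|_{\mathcal M}+\max_t\|\wm_t(t)\|_2\le C\kappa .
\]
By \eqref{mean}, $(\wm_t,e)=c+O(\kappa^3)$ on $[0,\tau]$. The intermediate value theorem allows us to fix $c$ so that $(\wm_t(\tau),e)=\kappa$. Then $(\wm_t,e)>0$ on $[0,\tau]$.

Define $m_\Omega=\wm(\tau)+\delta e$. The inequality $\|m_u(t)-m_\Omega\|_2\le\delta$ is equivalent to $G(t,u)\ge0$, where
\[
G(t,u)=(m_u(t)-\wm(\tau),e)-\frac1{2\delta}\|m_u(t)-\wm(\tau)\|_2^2 .
\]
We have $G(t,\wu)<0$ for $t<\tau$, while $G(\tau,\wu)=0$ and $G_t(\tau,\wu)=\kappa$. Hence $\wT=\tau$, $d=-\delta e$, and the first two conditions of \eqref{hyp} hold. Furthermore, $\mathcal D[k]=-l_{\wu}(k)/\kappa$, so \eqref{fixed} says that
\begin{equation}\label{Ymu}
\mathcal Y(k)=\langle\widetilde\mu,k\rangle\quad\text{for all }k\in\UU .
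\end{equation}

\step{III}{The acceleration at the hitting time.} We use the adjoint state $\phi$ of \cite[Theorem 2.3]{PS}, whose terminal value here is $-\kappa e$. That theorem gives $\|\phi\|_{L^2(0,\tau;H^1(\Omega))}\le C\kappa$. Testing the linearized equation with $\phi$, as in the proof of \cite[Theorem 2.4]{PS}, gives $\tau\mathcal D[k]=\langle\psi,k\rangle$ with $\psi=(\phi+\phi\times\wm)\mathbf 1_{(0,\tau)}$. Thus
\[
\wu=\mathcal R\nu+\mathcal R(\kappa^3\mu-\psi),\qquad\|\kappa^3\mu-\psi\|_{L^2(0,T;H^1(\Omega))}\le C\kappa .
\]
By Lemma \ref{L-Riesz}, $\wu$ is continuous on $\overline{\Omega_T}$ and $\wu_t\in\UU$. Lemma \ref{L-mtt} now gives the last condition of \eqref{hyp}.

Test \eqref{fixed} with functions of $t$ multiplied by $e$. The function $\bar u(t)=(\wu(t),e)$ then satisfies
\[
-\bar u_{tt}+\bar u=-\omega_t+(\kappa^3\mu-\psi,e),\qquad\bar u_t(0)=0 .
\]
Consequently $\bar u_t(\tau)=\Gamma\kappa^{-3}+O(\kappa)$. Next, differentiate \eqref{mean} in time. The field $\mathcal R\nu$ is parallel to $e$, so it does not contribute to $(\wm\times\wu_t,e)$. The remaining part of $\wu_t$ is $O(\kappa)$ in $C([0,T];L^2(\Omega))$, by Lemma \ref{L-Riesz}. We conclude that
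\begin{equation}\label{acc}
a:=(\wm_{tt}(\tau),e)=\Gamma\kappa^{-3}+O(\kappa).
\end{equation}

\step{IV}{The second variation.} Differentiating \eqref{mean} with respect to the control gives
\begin{equation}\label{zmean}
(z_t,e)=\big(k+\wm\times k+z\times\wu-(1+|\wm|^2)z-2(\wm\cdot z)\wm,\,e\big).
\end{equation}
The right-hand side is bounded in $H^1(0,T)$ by $C\|k\|$, and hence is H\"older continuous with the same bound.

Keep $\kappa$ fixed for the moment, and let $k\to0$. The function $G$ is $C^1$. By the implicit function theorem and Step II, $\theta:=T^*(\wu+k)-\tau$ satisfies $\theta=\mathcal D[k]+o(\|k\|)$. Also, $m_{\wu+k}=\wm+z+\frac12\xi+O(\|k\|^3)$ in $C^1([0,T];L^2(\Omega))$. Expand the equation $G(\tau+\theta,\wu+k)=0$, using the H\"older bound for $(z_t,e)$. With all functions evaluated at $\tau$, we get
\[
\kappa\theta+(z,e)+\frac a2\theta^2+\theta(z_t,e)+\frac12(\xi,e)-\frac1{2\delta}\|\theta\wm_t+z\|_2^2=o(\|k\|^2).
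\]
This means that $\theta=\mathcal D[k]+\mathcal G[k]+o(\|k\|^2)$, and therefore
\begin{equation}\label{Taylor}
\mathcal J(\wu+k)=\mathcal J(\wu)+\langle\widetilde\mu,k\rangle+\tfrac12\mathcal Q(k)+o(\|k\|^2).
\end{equation}

We now estimate $\mathcal Q$ for small $\kappa$. On $[0,\tau]$ we have $\|z\|_2\le C\tau\|k\|$. Hence \eqref{zmean} and \eqref{basic} give $(z_t,e)=\ell(k)+O(\kappa)\|k\|$ there. Integrating in time, we find that $\mathcal D[k]=-\kappa\,\ell(k)+O(\kappa^2)\|k\|$. By \eqref{DG},
\[
\mathcal Q(k)=\|k\|^2+(1-\kappa a)\mathcal D[k]^2-2\kappa\mathcal D[k](z_t,e)-\kappa(\xi,e)+\frac\kappa\delta\|\wm_t\mathcal D[k]+z\|_2^2 .
\]
In view of \eqref{acc}, this equals $\|k\|^2-\Gamma\ell(k)^2+O(\kappa)\|k\|^2$. We fix $\kappa$ so small that
\begin{equation}\label{Qform}
\big|\mathcal Q(k)-\|k\|^2+\Gamma\ell(k)^2\big|\le\tfrac18\|k\|^2\quad\text{for all }k\in\UU,
\end{equation}
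and that $\mathcal J(\wu)\le R^2/16$.

\step{V}{The admissible sets, and the proof of (i), (ii) and (iv).} Let $p_\pm$ maximize $p\mapsto\pm e\cdot p$ over $P$. Take cutoffs $\chi_\pm\in C_c^\infty(D\times(0,t_*);[0,1])$ with disjoint supports, such that $\chi_\pm=1$ where $\pm\varrho\,\omega_t>0$. Add $\chi_+(p_+-q)+\chi_-(p_--q)$ to both $v^\flat$ and $v^\sharp$, and keep the same names. These functions belong to $K$, satisfy (b)--(d), and minimize both $\mu\cdot p$ and $\nu\cdot p$ pointwise. For $0<\lambda\le1$, put $b^\flat=\wu-\lambda v^\flat$ and $b^\sharp=\wu-\lambda v^\sharp$. Apart from the ball when $n=3$, the admissible sets are
\[
\UU_{ad}^\flat=\wu+\lambda(K-v^\flat),\qquad\UU_{ad}^\sharp=\wu+\lambda(K-v^\sharp).
\]

Statement (i) follows from \eqref{Ymu}, (b) and Steps II and III.

If $k\in\Upsilon$ is feasible for either set, then $\langle\mu,k\rangle$ and $\langle\nu,k\rangle$ are nonnegative, so both vanish by \eqref{Ymu}. Property (d) gives $|\ell(k)|\le\varepsilon\|k\|$, and \eqref{Qform} gives $\mathcal Q(k)\ge\frac34\|k\|^2$. On the other hand, $h$ is tangent by (b) and (c), and it belongs to $\Upsilon$ by (a). It satisfies
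\[
\mathcal Q(h)\le\tfrac98\|h\|^2-\Gamma\le-\Lambda\|h\|^2 .
\]
This proves (ii).

For large $j$, the controls $\wu+\lambda\rho_jh_j$ belong to $\UU_{ad}^\sharp$, and $\langle\nu,h_j\rangle=0$. By (c) and \eqref{Taylor},
\[
\mathcal J(\wu+\lambda\rho_jh_j)-\mathcal J(\wu)=\tfrac12\lambda^2\rho_j^2\mathcal Q(h)+o(\rho_j^2)<0 .
\]
This proves (iv), for every $\lambda\in(0,1]$.

\step{VI}{Proof of (iii).} Let $\|k\|=1$ and $v^\flat+\rho k\in K$, and put $X=\langle\mu,k\rangle/\rho\ge0$. By \eqref{Taylor},
\[
\rho^{-2}\big(\mathcal J(\wu+\rho k)-\mathcal J(\wu)\big)\ge\kappa^3X+\tfrac12\mathcal Q(k)-o(1)
\]
as $\rho\to0$, uniformly in $k$. If $\kappa^3X\ge1+\sup_{\|y\|=1}|\mathcal Q(y)|$, the right-hand side is at least $1-o(1)$. Otherwise $X$ is bounded, so (d) gives $|\ell(k)|\le\varepsilon+o(1)$. The right-hand side is then at least $\frac38-o(1)$, by \eqref{Qform}. Thus the inequality in (iii) holds on $\wu+K-v^\flat$ in a fixed neighbourhood of $\wu$. This set contains $\UU_{ad}^\flat$ for every $\lambda\le1$.

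Suppose that (iii) fails along a sequence $\lambda\to0$, at controls $u_\lambda$. Then
\[
\tfrac12\|u_\lambda\|^2<\mathcal J(\wu)+\tfrac14\|u_\lambda-\wu\|^2\le\mathcal J(\wu)+\tfrac5{16}\|u_\lambda\|^2+\tfrac54\|\wu\|^2 .
\]
Since $\|\wu\|^2=O(\kappa^6)$ and $\mathcal J(\wu)\ge\kappa^4/2$, this gives $\|u_\lambda\|^2\le16\mathcal J(\wu)\le R^2$ for our small $\kappa$. Also, $u_\lambda\to\wu$ in $L^\infty$, and hence weakly in $\UU$. The states are bounded in $\mathcal M$. By the Aubin--Lions lemma and uniqueness, as in \cite[Section 3]{PS}, they converge to $\wm$ in $C([0,T];L^2(\Omega))$. Therefore $\liminf T^*(u_\lambda)\ge\tau$, and
\[
\mathcal J(u_\lambda)-\mathcal J(\wu)\ge\tfrac12\|u_\lambda-\wu\|^2-o(1).
\]
The failure of (iii) now forces $u_\lambda\to\wu$ strongly. This contradicts the local estimate, so (iii) holds for all sufficiently small $\lambda$.
\end{proof}

\section{Conclusion and Future Works}

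The sufficient condition \eqref{SSC} is consistent with our example, because it fails for both admissible sets. The example shows that no change of the cone or of the quadratic form, based only on the cost, the active constraints and the tangent cone, can turn it into a characterization of optimality in this class. The two problems differ only in the slack of inactive constraints. An exact criterion, such as one formulated with the curvature functional of \cite{CW1}, must depend on this slack, although all the constraints are affine.

The construction has two limitations. First, the bias fields in Theorem \ref{T-gap} are built from the extremal, and we do not know whether the same gap occurs in the LLB problem with $b=0$. Second, for the prisms excluded by Assumption \ref{A}, which include boxes, the family $\mathcal L$ does not contain four coplanar lines. We make no claim about these constraints.

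\section{Appendix}

\begin{proof}[Proof of Lemma \ref{L-mtt}]
Let $\chi\in C_c^\infty(0,T)$. For small $s>0$, write $m_+=m(\cdot+s)$ and $m^s=(m_+-m)/s$, and define $u^s$ in the same way. The function $y=\chi m^s\in\mathcal M$ vanishes initially and satisfies
\begin{align*}
y_t-\Delta y+y={}&m_+\times\Delta y+y\times(\Delta m+u)-|m_+|^2y-\big((m_++m)\cdot y\big)m\\
&+\chi\,(u^s+m_+\times u^s)+\chi_t\,m^s .
\end{align*}
Let $r=\|m\|_{\mathcal M}+\|u\|\le1$. The terms on the first line of the right-hand side are bounded in $L^2(0,T;H^1(\Omega))$ by $Cr\|y\|_{\mathcal M}$. Maximal regularity for the Neumann heat equation gives
\[
\|y\|_{\mathcal M}\le Cr\|y\|_{\mathcal M}+C_\chi\big(\|u_t\|_{L^2(0,T;H^1(\Omega))}+\|m_t\|_{L^2(0,T;H^1(\Omega))}\big),
\]
where $C$ depends only on $\Omega$ and $T$. If $Cr\le\frac12$, we absorb the first term and let $s\to0$. This shows that $\chi m_t\in\mathcal M$, so $m\in C^1((0,T);H^2(\Omega))$. Since $u\in C^1([0,T];L^2(\Omega))$, equation \eqref{LLB} yields $m_t\in C^1((0,T);L^2(\Omega))$.
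\end{proof}

\end{document}
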